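# Folding the Simplex: A Short Proof of the Harmonic Bound for Geometric Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

The geometric rounding of Ge, He, Ye and Zhang uses one random point of a simplex to round many fractional points to vertices. Their guarantee for hub location with equidistant hubs rests on one theorem: if $r$ points have a positive $s$th coordinate, and none of these coordinates exceeds $y$, then vertex $s$ is used with probability at most $(1+\frac12+\cdots+\frac1r)\,y$. We give a short proof of this theorem. The random point is folded into each of the $r$ regions that select vertex $s$, and the $m$th highest folded point is shown to lie in at least $m$ of them. Double counting finishes the argument. No exponential variables, correlation inequality or induction are used, and no integral is evaluated. The factor is best possible for every $r$.

**Keywords:** dependent randomized rounding; geometric rounding; hub location; coupling; harmonic numbers.

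## 1. Introduction

Randomized rounding turns a solution of a linear program into a random integral solution of comparable cost. Raghavan and Thompson [11] made their random choices independently. When the objective links several variables, it pays to share randomness among them, as in the schemes of Bertsimas, Teo and Vohra [2] and of Kleinberg and Tardos [9].

Ge, He, Ye and Zhang [6] introduced the *geometric rounding*, in which a single uniform point of a simplex decides all assignments. The same rule appears in the exponential clocks of Buchbinder, Naor and Schwartz [3], the hashing scheme of Moulton and Jiang [10], and the second coupling of Angel and Spinka [1]. The probability that *all* points of a set go to a given vertex is the volume of an intersection of simplices, and it has a simple formula [1, 6, 10]. The probability that *some* point goes there is the volume of a union. Bounding it is the hardest step in [6], and it is the subject of this paper.

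**The Hub Location Problem.** Here the points are cities, the vertices are hubs, and a hub must be paid for once any city uses it. Suppose that $r$ cities use hub $s$ fractionally, and that its fractional opening value is $y_s$. The result we take as the main theorem of [6], its Theorem 7, is

$$\Pr(\text{hub } s \text{ is opened})\le H_r\,y_s,\qquad H_r=1+\frac12+\cdots+\frac1r .$$

The statement in [6] prints the factor as $\ln r$, while the proof arrives at $H_r$ and approximates it by $\ln r$. The theorem has to be read with $H_r$: Example 1 below shows that every smaller factor, including $\ln r$, fails.

**Earlier Proofs.** The proof in [6] represents the random point by exponential variables and conditions on one of them. It then proves that $r$ dependent minima are positively correlated [6, Lemma 8], which is a case of Harris's inequality [7]. The resulting integral is bounded by two changes of variable and a monotonicity argument.

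A shorter argument, familiar from the use of exponential clocks for set cover [3], truncates the clock of hub $s$ at $y_s\ln r$ and takes a union bound over the cities. It gives $1+\ln r$, which exceeds $H_r$ for all $r\ge2$, so it does not recover the theorem. Logarithmic bounds are also known for other, sequential, rounding schemes. Young [12] obtains $H_r$ for one such scheme by two applications of Wald's inequality. Chekuri and Ene [4] obtain a logarithmic factor for the Kleinberg–Tardos rounding with monotone submodular costs. Both analyses use fresh randomness in every round, which the geometric rounding does not have.

**The Folding Proof.** The volume of a union can be computed from one uniform point in each set, by counting how many sets contain that point. This identity is familiar from the work of Karp, Luby and Madras [8], and it holds however the points depend on each other. We construct them so that, in every outcome, the $m$th highest point lies in at least $m$ sets. The harmonic sum then appears term by term, much as in the analysis of greedy set cover [5]. This coupling is our contribution, and we know of no earlier use of it. It replaces both the correlation inequality and the integral estimate of [6]. Table 1 compares the arguments.

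Table 1: Bounds on the ratio of the opening probability to $y_s$.

| Argument | Rounding | Factor | Tools |
|---|---|---|---|
| Young [12] | sequential | $H_r$ | stopping time, potential function, Wald's inequality |
| Ge et al. [6] | geometric | $H_r$ | exponential variables, correlation inequality, integral estimate |
| Truncated clock, cf. [3] | geometric | $1+\ln r$ | exponential variables, truncation, union bound |
| This paper | geometric | $H_r$ | exchange of one vertex, double counting |

Section 2 describes the rounding and proves the known facts that we need. Section 3 contains the new proof, which depends only on Lemma 1, followed by the approximation guarantee and the example showing sharpness. Section 4 closes with two remarks.

## 2. The Geometric Rounding Algorithm

For $k\ge2$, let

$$\Delta_k=\Big\{w\in\mathbb R^k: w\ge0,\ \sum_t w_t=1\Big\},$$

with the unit vectors $v_1,\dots,v_k$ as vertices. Volume is normalized so that $\operatorname{vol}(\Delta_k)=1$. For $x\in\Delta_k$, the *cell* $A_{x,s}$ is the convex hull of $x$ and the vertices $v_t$ with $t\ne s$.

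**Algorithm: geometric rounding [6].** The input is $x_1,\dots,x_n\in\Delta_k$.

1. Draw one point $u$ uniformly from $\Delta_k$.
2. Round each $x_i$ to $\hat x_i=v_s$, where $s$ satisfies $x_{i,s}>0$ and $u\in A_{x_i,s}$.

The first lemma shows that such an $s$ exists and is almost surely unique. We ignore ties from now on.

**Lemma 1.** *The cell $A_{x,s}$ has volume $x_s$. If $x_s>0$ and $w\in\Delta_k$, then*

$$w\in A_{x,s}\iff w_s\,\frac{x_l}{x_s}\le w_l\quad\text{for all } l\ne s. \tag{1}$$

*The cells with $x_s>0$ cover $\Delta_k$ and overlap only in sets of volume zero.*

*Proof.* The cell and $\Delta_k$ share the base $\{w_s=0\}$, and their heights over it are in the ratio $x_s:1$. This gives the volume. If $x_s>0$, the unique expansion of $w$ in the vertices of the cell is

$$w=\frac{w_s}{x_s}\,x+\sum_{l\ne s}\Big(w_l-w_s\frac{x_l}{x_s}\Big)v_l .$$

Its coefficients sum to $1$, and (1) says that they are nonnegative. In particular, $w\in A_{x,s}$ when $s$ minimizes $w_s/x_s$ over the support of $x$. So these cells cover $\Delta_k$. Their volumes sum to $1$, so the overlaps have volume zero. □

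In particular, $E[\hat x_i]=x_i$.

### 2.1 Analysis of the Geometric Rounding

The next two statements, and the proof of the factor $2$, come from [6, Lemma 4, Theorems 5 and 15]. They are included so that Corollary 5 and Example 1 are self-contained. The main proof does not use them.

**Lemma 2.** *Let $S\subset\Delta_k$ be finite and nonempty, with $x_s>0$ for all $x\in S$. Put $\rho_t=\max_{x\in S}x_t/x_s$. Then all points of $S$ are rounded to $v_s$ with probability $1/\sum_t\rho_t$.*

*Proof.* Let $z=\rho/\sum_t\rho_t$. Since $\rho_s=1$, we have $z_t/z_s=\rho_t$. By (1), $\bigcap_{x\in S}A_{x,s}=A_{z,s}$, and this cell has volume $z_s$. □

Write $d(x,x')=\sum_t|x_t-x'_t|$.

**Theorem 3.** *For all $x,x'\in\Delta_k$, $E[d(\hat x,\hat x')]\le2\,d(x,x')$.*

*Proof.* Put $a_t=\min\{x_t,x'_t\}$, $b_t=\max\{x_t,x'_t\}$ and $B=\sum_tb_t\ge1$. Both points go to $v_s$ with probability at least $a_s/B$. This is trivial if $a_s=0$, and otherwise it follows from Lemma 2 because $\rho_t\le b_t/a_s$. Hence

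$$\Pr(\hat x\ne\hat x')\le1-\frac{\sum_sa_s}{B}=\frac{d(x,x')}{B}\le d(x,x').$$

Distinct vertices are at distance $2$, which gives the claim. □

## 3. The Hub Location Problem

Each of $n$ cities is to be assigned to one of $k$ hubs. When all pairs of hubs are equally far apart, the linear programming relaxation in [6] has the form

$$
\begin{array}{ll}
\text{Minimize} & \displaystyle\sum_{i,s}\ell_{is}\,x_{i,s}+\frac12\sum_{i,j}q_{ij}\,d(x_i,x_j)+\sum_s c_s\,y_s\\[2mm]
\text{Subject to} & x_i\in\Delta_k,\quad x_{i,s}\le y_s\qquad\text{for all } i,s.
\end{array}
\tag{2}
$$

All coefficients are nonnegative. The three sums are the assignment, interhub and opening costs. After rounding, we set $\hat y_s=\max_i\hat x_{i,s}$, so a hub is opened exactly when it receives a city. Let $C_s=\{i:x_{i,s}>0\}$, and put $H_0=0$.

### 3.1 The Opening Cost

**Theorem 4.** *For every feasible solution $(x,y)$ of (2) and every hub $s$,*

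$$E[\hat y_s]\le H_{|C_s|}\;y_s .$$

*Proof.* Let $i$ and $j$ range over $C_s$, and write $A_i=A_{x_i,s}$. Hub $s$ is opened when $u\in\bigcup_iA_i$. Let $N(w)$ be the number of indices $i$ with $w\in A_i$, and call $w_s$ the *height* of $w$.

*Folding.* For each $i$ we define a point $u^i\in A_i$. Let $t$ be the hub that city $i$ receives, and write $u$ as a convex combination of the vertices of $A_{x_i,t}$. If $t\ne s$, replace $v_s$ by $v_t$ in this combination and call the result $u^i$. If $t=s$, let $u^i=u$. For each $t$ with $x_{i,t}>0$, this rule is an affine bijection from $A_{x_i,t}$ onto $A_i$. Thus $u^i$ is uniform in $A_i$ given $t$, and therefore also unconditionally.

Let $\lambda$ be the weight of $x_i$ in the combination. Then $\lambda x_i\le u$ coordinatewise. Also $u^i_s=\lambda x_{i,s}$, because $x_i$ is the only vertex of $A_i$ with positive height. Finally, folding can decrease only the $s$th coordinate. These three facts give

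$$u^i_s\,\frac{x_{i,l}}{x_{i,s}}\ \le\ u_l\ \le\ u^i_l\qquad\text{for all } l\ne s. \tag{3}$$

*Ranking.* Suppose that $u^i_s\le u^j_s$. The left half of (3) for $j$ and the right half for $i$ give

$$u^i_s\,\frac{x_{j,l}}{x_{j,s}}\ \le\ u^j_s\,\frac{x_{j,l}}{x_{j,s}}\ \le\ u_l\ \le\ u^i_l\qquad\text{for all } l\ne s,$$

so $u^i\in A_j$ by (1). Hence, when the folded points are listed by nonincreasing height, the $m$th one has $N\ge m$. It follows that $\sum_i1/N(u^i)\le H_{|C_s|}$ in every outcome.

*Counting.* Share each point of the union equally among the cells that contain it. Since $u^i$ is uniform in $A_i$, and $\operatorname{vol}(A_i)=x_{i,s}\le y_s$,

$$E[\hat y_s]=\operatorname{vol}\Big(\bigcup_iA_i\Big)=\sum_i\int_{A_i}\frac{dw}{N(w)}=E\Big[\sum_i\frac{x_{i,s}}{N(u^i)}\Big]\le H_{|C_s|}\;y_s. \tag{4}$$

□

### 3.2 The Approximation Ratio

**Corollary 5.** *For hub location with equidistant hubs, geometric rounding of an optimal solution of (2) has expected cost at most $\max\{2,H_n\}$ times the optimum.*

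*Proof.* The rounded solution is feasible. In expectation, the assignment cost is preserved by Lemma 1, the interhub cost at most doubles by Theorem 3, and the opening cost grows by a factor of at most $H_n$ by Theorem 4. The value of (2) is a lower bound on the optimum. □

The following example shows that Theorem 4 is sharp.

**Example 1.** Take $r\ge1$ cities and $k=r+1$ hubs. For $0<\varepsilon<1$, let $x_i=(1-\varepsilon)v_i+\varepsilon v_k$ and $y_t=\max_ix_{i,t}$, so that $y_k=\varepsilon$. By Lemma 2, any $m\ge1$ given cities all go to hub $k$ with probability $\varepsilon/(\varepsilon+m(1-\varepsilon))$. By inclusion–exclusion, as $\varepsilon\to0$,

$$\frac{E[\hat y_k]}{y_k}\longrightarrow\sum_{m=1}^r\frac{(-1)^{m-1}}{m}\binom rm=\int_0^1\frac{1-(1-z)^r}{z}\,dz=\sum_{m=1}^{r}\int_0^1(1-z)^{m-1}\,dz=H_r .$$

This solution is optimal for (2) when, for instance, all costs vanish. So no factor below $H_r$ is valid in Theorem 4, even if only optimal solutions are rounded.

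## 4. Remarks and Open Questions

The proof gives more when the cities use a hub unequally. Let $p_1\ge\cdots\ge p_r$ be the positive numbers among the $x_{i,s}$. The sum inside the expectation in (4) is at most $\sum_m p_{\pi(m)}/m$ for some permutation $\pi$. By the rearrangement inequality,

$$E[\hat y_s]\le p_1+\frac{p_2}{2}+\cdots+\frac{p_r}{r}.$$

Ge et al. [6] also ask for a derandomization of their rounding, which our argument does not provide. The folded points are easy to compute, however, and the ranking step holds for every $u$. It would be interesting to know whether they can guide a deterministic choice of $u$.
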